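# Which distances let a $k$-means layer converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable clustering layers alternate between assigning points to nearby centers and moving each center to a weighted mean, and are trained by differentiating through the limit. ClusterNet proposes such a layer for an arbitrary norm. We determine when the limit is guaranteed to exist. Among smooth increasing functions of a norm in dimension at least two, only squared Euclidean distances always give convergence. For every other choice, including the unsquared Euclidean distance, some finite planar dataset makes the layer fail from every initial partition with distinct means. For hard assignments we obtain a characterization of inner product spaces: a norm is Euclidean if and only if every finite set of at least two points can be split in two so that each point is nearest to the mean of its own part.

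## 1 Introduction

An optimization routine can serve as a network layer only if its output is well defined. The ClusterNet system of Wilder, Ewing, Dilkina and Tambe [1] solves graph problems with a soft $k$-means layer whose assignments are proportional to $\exp(-\beta\|x_j-\mu_k\|)$. The authors allow any norm, assert convergence by reference to standard soft $k$-means [2], and build their backward pass on the resulting fixed point. The same update with the unsquared Euclidean norm is used to compress neural networks [3, 4].

The standard argument, however, concerns *squared Euclidean* distance, for which the mean is the optimal center. With another distance the usual objective can increase. This leaves convergence open: some other potential might decrease, or a good initialization might avoid any cycles. We therefore ask for which distances the layer is guaranteed to have something to converge to.

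We make three contributions. First, we classify the functions of a norm for which the soft layer always converges, with counterexamples that defeat all initial partitions with distinct means at once. Second, we show that for every non-Euclidean norm, hard $k$-means can have no fixed point at all, and in dimension three or more it can carry out arbitrary finite dynamics. Third, we show that for these norms the Jacobian neglected by the usual approximate backward pass can be large at every fixed point where the distances are differentiable. Cosine similarity, which is used in the experiments of [1], is not affected.

## 2 Related work

Known convergence proofs match the center update to the distance. Selim and Ismail [5] treat hard $k$-means, and Banerjee et al. [6] treat hard and soft clustering with Bregman divergences. Recent termination results for $\ell_p$ distances replace the mean by an optimal $\ell_p$ center [7, 8].

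The closest results to ours are converses to this principle. Banerjee, Guo and Wang [9] show, under regularity assumptions, that Bregman divergences are the only losses always minimized by the mean. Wu et al. [10] study the analogous question for fuzzy $c$-means. It is also folklore that combining means with the Manhattan distance may spoil convergence. Our work differs in two respects. First, these converses identify when one particular objective decreases, whereas we exclude convergence by any mechanism. Second, we cover every norm, however close to Euclidean, and rule out the fixed points themselves. We know of no earlier result of either kind.

Our proofs borrow several ideas. Steering Lloyd's algorithm with weighted points is standard in running time lower bounds [11, 12]. The link between symmetric weights and convergence of threshold networks goes back to Hopfield [13]. Lemma 4 uses a finite-dimensional form of the Lumer–Phillips argument [14]. The term "self-consistent" follows [15].

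## 3 Setting

The input is a finite set $X=\{x_1,\dots,x_n\}\subset\mathbb R^p$ of distinct, unweighted points, with $p\ge2$. A norm $\|\cdot\|$ is *Euclidean* if it comes from an inner product, and $|\cdot|$ denotes the standard one. A *profile* is a continuous function $\varphi:[0,\infty)\to\mathbb R$ that is $C^2$ with $\varphi'>0$ on $(0,\infty)$. The forward pass iterates the following map $T$ on $K$ centers:

$$
r_{jk}=\frac{\exp(-\beta\varphi(\|x_j-\mu_k\|))}{\sum_l\exp(-\beta\varphi(\|x_j-\mu_l\|))},\qquad R_k=\sum_j r_{jk},\qquad T_k(\mu)=\frac1{R_k}\sum_j r_{jk}x_j. \tag{1}
$$

The layer of [1] has $\varphi(t)=t$. There is always a *collapsed* fixed point, in which all centers equal the mean $\bar x$ of $X$. Its assignments are uniform and carry no information.

At $\beta=\infty$ we obtain Lloyd's algorithm, which maps a partition $\pi$ to the partition $L\pi$ that assigns each point to the nearest mean of $\pi$. Parts are labeled and nonempty. A partition is *self-consistent* if every point is at least as close to the mean of its own part as to any other mean. Under any rule for ties, a fixed partition must be self-consistent.

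## 4 Results

All proofs are in the appendix.

### 4.1 Forward pass

**Proposition 1.** *Fix a norm on $\mathbb R^p$ and a profile $\varphi$.*

*(a) If the norm is Euclidean and $\varphi(t)=At^2+B$, the forward pass converges for all $X$, $K$, $\beta$ and initial centers.*

*(b) In every other case, for each sufficiently large $\beta$ there is a finite planar set $X$ with the following property. Started from the means of any two-part partition of $X$ with distinct means, the forward pass does not converge.*

*(c) If the norm in (b) is Euclidean, $X$ can also be chosen so that the collapsed point is the only fixed point for $K=2$.*

Part (a) is standard, and (b) and (c) are new. For $\varphi(t)=t^q$, rescaling $X$ is equivalent to changing $\beta$. Hence the layer of [1] can fail *for every norm and every $\beta>0$*.

**Intuition for Euclidean norms:** On uniform circular data, two opposite centers can rest at any angle. We add two small rings whose densities have threefold symmetry and are out of phase. The rings exert a torque on the pair of centers. For quadratic profiles the average torque vanishes. For any other profile it can be made nonzero, and a further correction makes it nonzero at every angle.

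**Cosine similarity:** This score is not a function of a norm of $x-\mu$, and it has a potential. The following is a routine variant of the analysis of spherical $k$-means [16].

**Proposition 2.** *Replace $\varphi(\|x-\mu\|)$ in (1) by $-\langle x,\mu\rangle/(|x||\mu|)$. If $0\notin\operatorname{conv}X$, the forward pass converges from any nonzero centers.*

### 4.2 Hard assignments

At $\beta=\infty$ only the norm matters.

**Proposition 3.** *Fix $K\ge2$. A norm on $\mathbb R^p$ is Euclidean if and only if every finite set of at least $K$ points has a self-consistent partition into $K$ parts. Moreover, for every non-Euclidean norm there is a finite planar set on which Lloyd's algorithm, from any two-part partition, never meets a tie, never empties a cluster, and never stops.*

**Intuition for non-Euclidean norms:** A heavy point pins one center. Light points near the cluster boundary then act on the other center as threshold units. A point in direction $u$ senses displacement along the gradient of the norm at $u$, but pulls along $u$. Unless the norm is Euclidean, this mismatch can produce a rotation. A volume argument removes all equilibria of the threshold system, and additional points remove all other candidate partitions.

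With a third dimension, two centers can do much more than rotate.

**Proposition 4.** *Take a non-Euclidean norm on $\mathbb R^p$ with $p\ge3$, and any map $F:\{1,\dots,N\}\to\{1,\dots,N\}$. There is a finite set with distinct two-part partitions $\pi_1,\dots,\pi_N$ such that $L\pi_i=\pi_{F(i)}$ for all $i$, without ties.*

### 4.3 Backward pass

Implicit differentiation multiplies by $(I-\partial T/\partial\mu)^{-1}$. ClusterNet replaces this factor by $I$, and justifies doing so at fixed points with balanced, well-separated clusters when $\beta$ is large. Some datasets have no such fixed point, and raising $\beta$ then makes the neglected term large.

**Proposition 5.** *Take $\varphi(t)=t$, $K=2$, a non-Euclidean norm, and the planar set of Proposition 3. There is $c>0$ such that, for all large $\beta$, the spectral radius of $\partial T/\partial\mu$ is at least $c\beta$ at every fixed point where the distances $\|x_j-\mu_k\|$ are differentiable.*

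## 5 Conclusion

A clustering layer that updates centers by averaging cannot treat its distance as a free design choice. Among functions of a norm, guaranteed convergence forces a Euclidean norm for hard assignments, and its square for soft assignments. These are worst-case statements. Our datasets may be large and their centers may move slowly, so a numerical stopping rule could still halt. We have not settled the soft layer on the line, or whether Proposition 1(b) extends to all initial partitions when $K>2$.

## A Proofs

Call $u\neq0$ *smooth* if the norm is differentiable at $u$, and write $u^*$ for its gradient there. Almost every vector is smooth, $\langle u^*,u\rangle=\|u\|$, and $(tu)^*=\operatorname{sign}(t)u^*$.

### A.1 Hard assignments: Proposition 3

For a Euclidean norm, take a partition minimizing the sum of squared distances to the means. A point strictly closer to another mean is not alone in its part, and moving it would lower the sum. So this partition is self-consistent.

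A non-Euclidean norm violates the parallelogram law in some plane, and we work in that plane. We first take $K=2$ and allow weighted points, which may coincide. The lemmas we need follow the proof.

Call a nonempty subset $S$ of the data, with weighted mean $m$, *rejected* if either

- some $x\in S$ has $\|x-m\|>\|x\|$, or
- some data point $x\notin S$ has $\|x-m\|<\|x\|$.

We build a dataset in which every nonempty subset is rejected.

Take $a,c,v_i,b_i$ from Lemma 1. For each $(v_i,b_i)$, Lemma 2 gives a point $x_i^\varepsilon=a+s_i^\varepsilon v_i$, whose limit $x_i^0$ lies on the bisector $\{x:\|x\|=\|x-a\|\}$. Let $Q$ be the convex hull of $a$ and the $x_i^0$. The functional of Lemma 3, with $z=a$, is positive on $Q$. Hence $d=\min_{x\in Q}\|x\|>0$.

**Step 1: a ladder leading to $a$.** Choose a finite $d/10$-net $Z$ of $Q$ containing $a$. Since $Q$ is connected, we can list it as $z_0=a,z_1,z_2,\dots$ with each later point within $d/5$ of an earlier one. By Lemma 3, we can move each $z_l$ with $l\geq 1$ by less than $d/10$ so that it is off the bisector. Then:

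- (i) for each $m\in Q$, some $z_l$ has $\|z_l-m\|<\|z_l\|$;
- (ii) for each $l\ge1$, some $l'<l$ has $\|z_{l'}-z_l\|<\|z_{l'}\|$.

Let $Z_a$ consist of the points of $Z$ that are closer to $a$ than to $0$. Give $z_l$ weight $\eta^l$, and move $z_0$ by $O(\eta)$ so that $Z_a$ has mean exactly $a$.

As $\eta\to0$, the mean of a nonempty $S\subseteq Z$ tends to its first element. If that element is not $z_0$, then $S$ is rejected by (ii). If it is $z_0$, then $S$ is rejected unless $S=Z_a$, because no point lies on the bisector. Fix $\eta$ small enough for these conclusions and (i) to hold. Rescale the weights so that $Z_a$ has total weight 1.

**Step 2: threshold units.** Add each $x_i^\varepsilon$ with weight $\varepsilon/s_i^\varepsilon$, and move $z_0$ by $O(\varepsilon)$ so that $Z_a$ has mean $a+\varepsilon c$. For small $\varepsilon$, every nonempty $S$ is now rejected:

- If $S\cap Z$ is neither empty nor $Z_a$, the strict inequality from Step 1 persists.
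- If $S\cap Z$ is empty, the mean of $S$ tends to a point of $Q$, and (i) applies.
- If $S=Z_a\cup\{x_i^\varepsilon:i\in I\}$, its mean is $a+\varepsilon(c+\sum_{i\in I}v_i)+O(\varepsilon^2)$. By Lemma 1, one of the inequalities (2) fails. By Lemma 2, the corresponding point rejects $S$.

Fix such an $\varepsilon$, and add the origin with a very large weight. In any two-part partition, the part containing the origin has mean arbitrarily near $0$, and the other part is rejected. So no partition is self-consistent.

**Step 3: removing weights and ties.** This conclusion consists of finitely many strict inequalities, so it survives small changes of weights and positions. Take the weights rational, scale them to integers $n_i$ with greatest common divisor 1, and replace the $i$th point $y_i$ by $n_i$ copies.

A partition of the copies has means $\sum_l\alpha_ly_l$ and $\sum_l\alpha'_ly_l$ for probability vectors $\alpha,\alpha'$. These vectors differ. Otherwise the first part would contain $\lambda n_i$ copies of every $y_i$ for some $0<\lambda<1$, contradicting coprimality.

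We claim that a tie at $y_i$ occurs only for a null set of positions $(y_l)$. The differences between $y_i$ and the two means have coefficient vectors $e_i-\alpha$ and $e_i-\alpha'$, where $e_i$ is the $i$th basis vector.

- If these are linearly independent, the pair of differences is a surjective linear function of the positions. The claim follows because $\{(u,u'):\|u\|=\|u'\|\}$ is null.
- If they are dependent, note that they are distinct and that each is zero or has positive $i$th entry. So one is nonzero and the other is $\lambda$ times it, with $\lambda\ge0$ and $\lambda\ne1$. A tie then forces a nontrivial linear relation among the positions.

Perturb the positions to avoid all ties. A partition separating two copies of a point cannot be self-consistent without a tie, and all other partitions were already excluded. Finally, spread the copies into distinct nearby points. The resulting set $X$ has no ties and no self-consistent two-part partition.

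**Step 4: empty clusters and larger $K$.** Let $\mu_1,\mu_2$ be the means of a partition of $X$. They differ because there are no ties. Take $\ell$ from Lemma 3 with $z=\mu_2-\mu_1$. Some point $x$ of the first part has $\ell(x-\mu_1)\le0$, and this point stays in the first part. The same holds for the second part. So $L$ maps partitions to partitions and always changes them.

For larger $K$, use induction. Suppose $X$ has no self-consistent $(K-1)$-part partition, and add one sufficiently distant point. Any part containing that point has a mean far from $X$, so in a self-consistent $K$-part partition the point must be alone. The remaining parts would then be self-consistent for $X$, a contradiction. ∎

**Lemma 1.** *In a non-Euclidean normed plane, there exist a vector $a\ne0$ parallel to no segment of the unit circle, a vector $c$, and finitely many smooth $v_i$ and reals $b_i$, with $\langle v_i^*,a\rangle<0$, such that no index set $I$ satisfies*

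$$
\langle v_i^*,y\rangle\ge b_i\ \ (i\in I),\qquad \langle v_i^*,y\rangle\le b_i\ \ (i\notin I) \tag{2}
$$

*at $y=c+\sum_{i\in I}v_i$.*

*Proof.* Take the $u_j$ of Lemma 4. The unit circle has segments in only countably many directions, so we can choose $a$ outside these directions with all $\langle u_j^*,a\rangle\neq0$. Replacing $u_j$ by $-u_j$ where necessary makes these products negative and leaves the matrix of Lemma 4 unchanged.

Put $h(s)=\operatorname{sign}(s)|s|^\tau$ and $H(y)=\sum_jh(\langle u_j^*,y\rangle)u_j$. Fix $\tau<1$ so close to 1 that $\det(y,H(y))\ge\kappa>0$ whenever $|y|=1$. By homogeneity,

$$|H(y)-y|\ge\kappa|y|^\tau\quad\text{for all }y. \tag{3}$$

We approximate $H$ by a staircase. Given $R>0$ and an integer $N\ge R$, put $\delta=R/N$. For each $j$ and each integer $-N<l\le N$, create a unit with vector $\delta u_j$ and threshold $h^{-1}(l\delta)$. Let $c=c_0-R\sum_ju_j$, where $|c_0|\le\delta$ remains to be chosen.

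Suppose $I$ satisfies (2) at $y=c+\sum_Iv_i$. Then $y=c_0+\sum_jq_ju_j$, where $q_j$ is within $\delta$ of the truncation of $h(\langle u_j^*,y\rangle)$ to $[-R,R]$. Thus $|y|\le C(|y|^\tau+1)$, which bounds $|y|$ independently of $R$ and $N$. Fix $R$ so large that truncation has no effect within this bound. Then $|y-H(y)|\le C'\delta$, and (3) gives

$$|y|\le\rho:=(C'\delta/\kappa)^{1/\tau}.$$

Let $P_I$ be the set of all $y$ with $|y|\le\rho$ that satisfy (2). These sets do not depend on $c_0$ and overlap only along lines, so their total area is at most $\pi\rho^2$. The values of $c_0$ for which $I$ is a solution lie in a translate of $P_I$. Since $\tau<1$, we have $\rho<\delta$ for large $N$. Some $c_0$ in the disc of radius $\delta$ therefore admits no solution. ∎

**Lemma 2.** *In any dimension, let $v$ be smooth with $\langle v^*,a\rangle<0$, and let $b\in\mathbb R$. As $\varepsilon\to0$, there are $s^\varepsilon\to s^0>0$ such that $x^\varepsilon=a+s^\varepsilon v$ satisfies, uniformly for bounded $y$,*

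$$\|x^\varepsilon\|-\|x^\varepsilon-(a+\varepsilon y)\|=\varepsilon(\langle v^*,y\rangle-b)+o(\varepsilon).$$

*Proof.* The function $G(s)=\|a+sv\|-s\|v\|$ is convex, positive at $0$, and tends to $\langle v^*,a\rangle<0$ as $s\to\infty$. So it has a unique positive zero $s^0$, near which it is strictly decreasing. Define $s^\varepsilon$ by $G(s^\varepsilon)=-\varepsilon b$, and use $\|s^\varepsilon v-\varepsilon y\|=s^\varepsilon\|v\|-\varepsilon\langle v^*,y\rangle+o(\varepsilon)$. ∎

**Lemma 3.** *For $z\ne0$ in a normed plane, there is a linear functional $\ell$ with $\ell(z)=1$ such that $\ell(x)\le0$ implies $\|x\|\le\|x-z\|$. If $z$ is parallel to no segment of the unit circle, this inequality is strict, and each line parallel to $z$ contains at most one point with $\|x\|=\|x-z\|$.*

*Proof.* Let $u$ minimize the norm on a line parallel to $z$ that misses the origin, and define $\ell(\sigma u+tz)=t$. By homogeneity, each convex function $t\mapsto\|\sigma u+tz\|$ is minimized at $0$, which gives the first claim. Under the extra hypothesis, this function is constant on no interval. It is therefore strictly decreasing for $t\le0$ and strictly increasing for $t\ge0$. Equality then requires $0<t<1$, where $\|x\|-\|x-z\|$ is strictly increasing in $t$. ∎

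**Lemma 4.** *In a non-Euclidean normed plane, there are finitely many smooth $u_j$ such that $M=\sum_ju_j(u_j^*)^\top$ satisfies $\det(y,My)>0$ for all $y\ne0$.*

*Proof.* Matrices of this form make up a convex cone. It suffices to show that the identity is an interior point, since the cone then contains a small rotation.

Otherwise, separation gives a matrix $B\ne0$ with $\operatorname{tr}B\le0$ and $\langle u^*,Bu\rangle\ge0$ for all smooth $u$. By Fubini's theorem, the locally Lipschitz function $t\mapsto\|e^{tB}u\|$ is nondecreasing for almost every $u$, and by continuity for all $u$. So for $t\ge0$, the map $e^{-tB}$ sends the unit ball into itself. Its determinant is at least 1, so it sends the ball onto itself.

Thus $e^{tB}$ is a nontrivial one-parameter group of isometries. Being bounded, it is conjugate to the rotation group. The unit circle is then an ellipse, a contradiction. ∎

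### A.2 Consequences for non-Euclidean norms

**Proof of Proposition 1(b) for non-Euclidean norms.** Use the planar set $X$ above, and write $\mu(\pi)$ for the pair of means of $\pi$. We have $\mu(L\pi)\ne\mu(\pi)$, since otherwise $L\pi$ would be self-consistent. Choose $\delta>0$ such that, for every $\pi$, these two pairs are more than $3\delta$ apart and all pairs in the closed $\delta$-ball around $\mu(\pi)$ induce $L\pi$ without ties.

As $\beta\to\infty$, the map $T$ converges to $\mu(L\pi)$ uniformly on that ball. For large $\beta$ it therefore maps each ball into the next, and consecutive iterates remain at least $\delta$ apart. ∎

**Proof of Proposition 4.** We use the following theorem of James [17], a form of the Blaschke–Kakutani characterization of ellipsoids. In dimension at least three, a norm is Euclidean if for every $z\neq0$ there is a linear hyperplane $H$ with $\|x+tz\|\ge\|x\|$ for all $x\in H$ and $t\in\mathbb R$.

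Let $V_z$ be the set of smooth $v$ with $\langle v^*,z\rangle>0$. Suppose $V_z\subseteq\{\ell\ge0\}$ for a nonzero functional $\ell$. All smooth vectors near $z$ belong to $V_z$, so $\ell(z)>0$. The derivative of the norm along $z$ is nonpositive almost everywhere on $\{\ell<0\}$, and by symmetry nonnegative almost everywhere on $\{\ell>0\}$. Integrating along lines and using continuity, $H=\ker\ell$ satisfies James's condition for $z$.

Since our norm is non-Euclidean, some $V_z$ lies in no such half-space. Every vector is then a nonempty finite sum of elements of $V_z$.

For $1\le l<N$, write $(F(l+1)-F(l))z$ as such a sum. For each summand $v$, apply Lemma 2 with $a=-z$ and $b=(l+\frac12)\langle v^*,z\rangle$. Give the resulting point weight $\varepsilon/s^\varepsilon$, and call $l$ its level. Add the point $a+\varepsilon F(1)z$ with weight 1.

Let $S_i$ consist of this last point and all points of level below $i$. Its mean is $a+\varepsilon F(i)z+O(\varepsilon^2)$. For small $\varepsilon$, Lemma 2 shows that the points closer to this mean than to $0$ are exactly those of $S_{F(i)}$, with no ties. Add a very heavy origin, and let $\pi_i$ separate $S_i$ from the rest. All comparisons are strict, so we may take rational weights and replace them by clouds of distinct points. ∎

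**Proof of Proposition 5.** At a fixed point, $\nabla_{\mu_k}r_{jk}=\beta r_{j1}r_{j2}(x_j-\mu_k)^*$, and so

$$\frac1\beta\operatorname{tr}\frac{\partial T}{\partial\mu}=\sum_{k=1}^2\frac1{R_k}\sum_jr_{j1}r_{j2}\|x_j-\mu_k\|. \tag{4}$$

It suffices to bound (4) away from zero. Suppose it tends to zero along fixed points with $\beta\to\infty$, and pass to a subsequence on which $\mu$ and $r$ converge. Note that $\bar x\notin X$, since separating that point from the rest would produce a tie. There are three cases.

- Some limiting $r_{j1}$ is fractional. By (4), both centers tend to $x_j$. As $\bar x$ lies between the centers, $\bar x=x_j$, which is impossible.
- The limit is a partition with two nonempty parts. It is then self-consistent, which is also impossible.
- One cluster vanishes, say $R_1\to0$. Then $\mu_2\to\bar x$, and (4) gives $\sum_j(r_{j1}/R_1)\|x_j-\mu_1\|\to0$. So $\mu_1$ tends to some $x_j\ne\bar x$. This forces $r_{j1}\to1$, a contradiction. ∎

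### A.3 Euclidean norms: Proposition 1(b) and (c)

Work in $\mathbb R^2$ with the standard norm. Since $\varphi$ is not of the form $At^2+B$, the function $g(t)=\varphi'(t)/t$ is not constant. Rescaling the data rescales the argument of $\varphi$, so we may assume $g'(2/\pi)\neq0$.

We first allow the data to be a probability measure $\nu$ of mean zero on the closed unit disc. Any two distinct means of a hard or soft assignment then have the form

$$\mu_1=(c+m)e,\qquad \mu_2=(c-m)e,\qquad m>0,\quad |c|\le\min(m,1-m),$$

where $e=(\cos\theta,\sin\theta)$. Call such a pair a *state*. Write $(\xi,\zeta)=\rho(\cos\psi,\sin\psi)$ for the coordinates of $x$ in the frame $(e,e^\perp)$. Put $d_k=|x-\mu_k|$ and

$$D=\varphi(d_2)-\varphi(d_1),\qquad t=r_1-r_2=\tanh(\beta D/2),\qquad s=\int t\,d\nu,\qquad w=\int tx\,d\nu.$$

The new centers are $w/(1+s)$ and $-w/(1-s)$. Hence the new value of $m$ is at least $|w|$, and a state is fixed exactly when

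$$c+ms=0,\qquad \int t\xi\,d\nu=m+sc,\qquad \int t\zeta\,d\nu=0. \tag{5}$$

We call the last integral the *torque*. Let $\lambda_\rho$ be the uniform probability measure on the circle of radius $\rho$.

**Step 1: the unit circle.** Take $\nu=\lambda_1$. On this circle,

$$d_1^2=1-2(m+c)\xi+(m+c)^2,\qquad d_2^2=1+2(m-c)\xi+(m-c)^2.$$

So $t$ is a nondecreasing function of $\xi$, and $d_2^2-d_1^2=4m(\xi-c)$. The larger distance lies in $[1,2]$, so by compactness $D/(d_2^2-d_1^2)$ is bounded below by a positive constant. Thus $D$ has the sign of $\xi-c$, and $|D|\ge\gamma m|\xi-c|$ for some $\gamma>0$ depending only on $\varphi$.

Pair $\xi$ with $-\xi$, keep only $|\xi|\ge3/4$, and use $|c|\le1/2$. This gives $\int t\xi\,d\lambda_1\ge\kappa\tanh(\beta\gamma m/8)$ for an absolute constant $\kappa\in(0,1)$. With $m_*=\kappa/6$, it follows that for large $\beta$ and all states,

$$\int t\xi\,d\lambda_1\ge3\min(m,m_*). \tag{6}$$

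Fixed states therefore have $m\ge m_*$. On that range, uniformly as $\beta\to\infty$,

$$s\to-\tfrac2\pi\arcsin c,\qquad \int t\xi\,d\lambda_1\to\tfrac2\pi\sqrt{1-c^2}. \tag{7}$$

Since $\frac{2m}\pi|\arcsin c|\le\frac23|c|$, equations (5) force $(c,m)\to(0,2/\pi)$ for all fixed states.

Near $(0,2/\pi)$, the convergence in (7) also holds for first derivatives in $(c,m)$. Indeed, $D$ is $C^2$ there and has exactly two zeros in $\psi$, both simple. A derivative of $t$ is the corresponding derivative of $D$ times $\frac\beta2\operatorname{sech}^2(\beta D/2)$, an approximate identity of mass 2 in the variable $D$. Changing variables to $D$ near the two zeros shows that the differentiated integrals converge uniformly.

So, for large $\beta$, the function $c+ms$ is strictly increasing in $c$ near this point, and by symmetry it vanishes at $c=0$. At $c=0$, the function $m-\int t\xi\,d\lambda_1$ is strictly increasing and has one zero $m_\beta$. The fixed states are therefore exactly those with $c=0$ and $m=m_\beta$, with $\theta$ arbitrary. Moreover,

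$$m_\beta\to\frac2\pi,\qquad \Delta:=1+m_\beta\,\partial_cs(0,m_\beta)\to1-\frac4{\pi^2}>0.$$

At these states we also have

$$S:=\int t\sin\psi\sin6\psi\,d\lambda_1\ \to\ \frac1\pi\int_{-\pi/2}^{\pi/2}\sin\psi\sin6\psi\,d\psi=\frac{12}{35\pi}\ne0.$$

**Step 2: choosing two rings.** At $(c,m)=(0,m_\beta)$, and for $\rho<1/4$, define

$$P(\rho)=\int t\cos3\psi\,d\lambda_\rho,\qquad A(\rho)=\int\zeta\,\partial_ct\,\sin3\psi\,d\lambda_\rho.$$

With $g_k=g(d_k)$, differentiation gives

$$\partial_cD=\xi(g_1-g_2)-m(g_1+g_2),\qquad \partial_\psi D=-m\zeta(g_1+g_2).$$

Hence $\zeta\,\partial_cD=\partial_\psi D+\xi\zeta(g_1-g_2)$. Integration by parts yields $A=-3P+E$, where

$$E(\rho)=\int\tfrac\beta2\operatorname{sech}^2(\beta D/2)\,\xi\zeta(g_1-g_2)\sin3\psi\,d\lambda_\rho.$$

This is the term that vanishes for quadratic profiles.

Set $\rho=z/(\beta\varphi'(m_\beta))$ with $z>0$ fixed, and let $\beta\to\infty$. We have $d_1=m_\beta-\xi+O(\rho^2)$ and $d_2=m_\beta+\xi+O(\rho^2)$. So $\beta D/2\to z\cos\psi$ and $g_1-g_2=-2g'(2/\pi)\xi+o(\rho)$. It follows that

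$$P\to P_\infty(z)=\frac1{2\pi}\int_0^{2\pi}\tanh(z\cos\psi)\cos3\psi\,d\psi,$$

$$\frac{-E}{\beta\rho^3g'(2/\pi)}\to E_\infty(z)=\frac1{2\pi}\int_0^{2\pi}\operatorname{sech}^2(z\cos\psi)\cos^2\psi\,\sin\psi\sin3\psi\,d\psi.$$

As $z\to0$, we have $P_\infty=-z^3/24+O(z^5)$ and $E_\infty\to1/8$. As $z\to\infty$, we have $P_\infty\to-2/(3\pi)$, and $E_\infty$ is eventually negative. To see the latter, note that the weight $\operatorname{sech}^2(z\cos\psi)\cos^2\psi$ has mass of order $z^{-3}$ and is exponentially small away from $\pm\pi/2$. At those two angles, $\sin\psi\sin3\psi=-1$.

Choose one small and one large value of $z$, and then fix any sufficiently large $\beta$. Let $\rho_1,\rho_2$ be the corresponding radii, and use subscripts for values at these radii. Then $P_1,P_2<0$ and $E_1E_2<0$, so

$$\Omega:=P_1A_2-P_2A_1=P_1E_2-P_2E_1\ne0.$$

**Step 3: nearby data do not collapse.** Let $\Sigma$ be the union of the circles of radii $\rho_1,\rho_2,1$. As the state varies, the functions $t/m$ are bounded and equicontinuous on $\Sigma$. For $m\le\min(\rho_1,\rho_2)/4$, this holds because the segment joining the centers stays away from $\Sigma$, so $D$ and $\nabla_xD$ are $O(m)$. For larger $m$, it follows from compactness.

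By (6), every mean-zero probability measure $\nu$ on $\Sigma$ in some weak neighborhood of $\lambda_1$ therefore satisfies

$$|w|\ge2\min(m,m_*)\quad\text{at every state}. \tag{8}$$

For such $\nu$, fixed states have $m\ge m_*$, and $m$ stays bounded away from zero along every run that starts from a state.

**Step 4: a torque that never vanishes.** Let $\omega=\psi+\theta$ be the polar angle of $x$, and put

$$\nu_\varepsilon=(1-2\varepsilon)(1+\varepsilon^2h(\omega))\lambda_1+\varepsilon(1+\cos3\omega)\lambda_{\rho_1}+\varepsilon(1+\sin3\omega)\lambda_{\rho_2}.$$

Here $h$ is a linear combination of $\cos6\omega$ and $\sin6\omega$, chosen so that for all $\theta$,

$$\frac S6h'(\theta)=\frac{m_\beta}\Delta\Big(U(\theta)V(\theta)-\frac\Omega2\Big), \tag{9}$$

where $U=P_1\cos3\theta+P_2\sin3\theta$ and $V=A_2\cos3\theta-A_1\sin3\theta$. This is possible because $S\ne0$ and $UV-\Omega/2$ is a linear combination of $\cos6\theta$ and $\sin6\theta$. For small $\varepsilon$, the measure $\nu_\varepsilon$ is a probability measure with threefold symmetry, so it has mean zero and satisfies (8).

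Suppose $\nu_\varepsilon$ has a fixed state along a sequence $\varepsilon\to0$. By compactness and Step 1, $c\to0$ and $m\to m_\beta$. The function $t$ is even in $\psi$, and at $c=0$ it changes sign under $\psi\mapsto\psi+\pi$. Hence

$$s=c\,(\partial_cs(0,m_\beta)+o(1))+\varepsilon U(\theta)+o(\varepsilon),$$

where the derivative is the one for $\lambda_1$. The first equation of (5) gives

$$c=-\varepsilon\frac{m_\beta}\Delta U(\theta)+o(\varepsilon).$$

Next consider the torque. Since $t\zeta$ is odd in $\psi$, only the odd parts of the densities contribute. These are $-\sin3\theta\sin3\psi$ and $\cos3\theta\sin3\psi$ on the two rings, and $\frac16h'(\theta)\sin6\psi$ for $h$.

The integral $\int t\zeta\sin3\psi\,d\lambda_{\rho_i}$ vanishes at $c=0$ for every $m$, by the substitution $\psi\mapsto\psi+\pi$. It therefore equals $c(A_i+o(1))$. Using (9), we obtain

$$\int t\zeta\,d\nu_\varepsilon=\varepsilon c\,V(\theta)+\varepsilon^2\frac S6h'(\theta)+o(\varepsilon^2)=-\varepsilon^2\frac{m_\beta\Omega}{2\Delta}+o(\varepsilon^2).$$

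This is nonzero for small $\varepsilon$, contradicting (5). So we can fix a small $\varepsilon$ for which $\nu_\varepsilon$ has no fixed state.

**Step 5: finite data.** Approximate $\nu_\varepsilon$ weakly by uniform measures on finite subsets of $\Sigma$ with threefold symmetry. Eventually they satisfy (8). Eventually they also have no fixed state, since such states would have $m\ge m_*$ and would accumulate at a fixed state of $\nu_\varepsilon$.

Let $X$ be one of these sets. Every fixed point with distinct centers is a state, so the only fixed point is the collapsed one. This proves (c). By (8), a run from distinct means cannot approach that point. Since $T$ is continuous, the run has no limit, which proves (b). ∎

### A.4 The convergent cases: Propositions 1(a) and 2

We use the following consequence of [18, Theorem 3.2]. Let $F$ be real analytic on $\mathbb R^d$. A bounded sequence $(y_i)$ converges if, for constants $c,C>0$ and all $i$,

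$$F(y_i)-F(y_{i+1})\ge c|y_{i+1}-y_i|^2,\qquad |\nabla F(y_i)|\le C|y_{i+1}-y_i|. \tag{10}$$

**Squared distance.** Choose coordinates in which the norm is standard, absorb $A$ into $\beta$, and put $F(\mu)=-\sum_j\log\sum_ke^{-\beta|x_j-\mu_k|^2}$. Then $\nabla_kF=2\beta R_k(\mu_k-T_k)$, and Jensen's inequality gives

$$F(\mu)-F(T\mu)\ge\beta\sum_kR_k|T_k-\mu_k|^2.$$

After one step the centers lie in $\operatorname{conv}X$, where each $R_k$ is bounded above and away from zero. So (10) holds.

**Cosine similarity.** Put $\theta_k=\mu_k/|\mu_k|$ and

$$G(\theta)=\sum_j|x_j|\log\sum_ke^{\beta\langle x_j,\theta_k\rangle/|x_j|}.$$

This function is convex, with $\nabla_kG=\beta C_k$ for $C_k=\sum_jr_{jk}x_j$. The update is $\theta_k'=C_k/|C_k|$, so convexity gives

$$G(\theta')-G(\theta)\ge\frac\beta2\sum_k|C_k||\theta_k'-\theta_k|^2.$$

The component of $\nabla_kG$ orthogonal to $\theta_k$ has length at most $\beta|C_k||\theta_k'-\theta_k|$. Also, $|C_k|$ is bounded above and away from zero, because $r_{jk}\ge e^{-2\beta}/K$ and $0\notin\operatorname{conv}X$.

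Let $F$ be $-G$ with each argument $\theta_k$ replaced by $\frac12(3-|\theta_k|^2)\theta_k$. At unit vectors, $F=-G$ and $\nabla F$ is the tangential part of $-\nabla G$. So (10) holds and the directions converge. The assignments and centers then converge by continuity. ∎
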